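# Tight Approximation Bounds for Proactive Retention Aware Caching

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study proactive retention aware caching (PRAC), in which caches fed by a multicast server choose how long to keep each file so as to minimize storage and download costs. The guarantee of Shukla and Abouzeid for this problem assumes unlimited caches and a convex polynomial storage cost, and it loses a factor at least the degree of the polynomial. We allow arbitrary cache capacities and arbitrary nonnegative storage costs, given as tables. With unlimited caches we find an optimal solution in polynomial time. With finite caches, if every file has total request rate at most $\Lambda$ per slot, we come arbitrarily close to the ratio $\rho(\Lambda)=(1-e^{-\Lambda})^{-1}\int_0^\Lambda (1-e^{-z})z^{-1}dz$. For every fixed $\Lambda>0$, any smaller constant ratio is NP-hard to achieve. We then let each cache hold $k$ more files than the optimum may. We determine the best polynomial-time excess over the optimal cost up to a factor $1+o(1)$ as $\Lambda\to\infty$, uniformly in $k$, assuming P $\ne$ NP.**

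## I. Introduction

A proactive cache loads content before it is requested. When storage is rented, or when retention wears out flash memory, the cost of a cached file depends on how long it is kept. Shukla and Abouzeid [1] formulated this as proactive retention aware caching (PRAC). One multicast serves all nodes that miss a file, so the decisions of different nodes interact. Finite capacities make the decisions for different files interact as well.

The authors of [1] prove that PRAC is NP-hard, and they solve it for unlimited caches and linear storage cost. Their main approximation result [1, Theorem 4] concerns unlimited caches and a convex increasing polynomial storage cost of degree $d$. For a frame of $T$ slots, it rounds a continuous relaxation with an expected loss of at most
$$\gamma=\max\Big\{\frac{T}{T-1},\ d,\ \frac{2^d}{d(e-1)}\Big\}.$$
For finite caches they give a heuristic. In this paper we remove the loss for unlimited caches and find the exact approximation threshold for finite ones.

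Later work on retention costs treats other models. The paper [2] adds multi-path routing, with performance bounds for uncapacitated caches, and [3] adds user mobility. Multicast aware caching without retention times is studied in [4], where the rounding guarantee permits a multiplicative violation of the capacities. That paper also states a $\sqrt N$ inapproximability bound for $N$ nodes. By Theorem 3 below, no such bound holds for PRAC unless P $=$ NP.

The closest guarantees come from covering problems. The algorithm of [5] for universal stochastic constrained set multicover has ratio $H_N=1+\frac12+\dots+\frac1N$. It applies to PRAC when storage is free and each node has the same request probability for all files it requests. The same ratio is known for monotone submodular cost allocation [6], [7], and a greedy bound for set cover with concave costs appears in [8]. Our threshold is independent of $N$, and our algorithm also approaches $H_N$ on all instances.

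We borrow several ideas. Our local search follows the analysis of Gupta, Lee and Li [9] for set cover, with the potential of Hart and Mas-Colell [10]. Our rounding combines threshold rounding [7], alteration [11] and comparison with a Poisson variable [12]. Our reduction uses Feige's partition gadget [13] in its multiple-cover form [12], and it controls solutions of all sizes at once, as in [14].

Summary of Contributions:

1) We prove that PRAC with per-file request rate at most $\Lambda$ is NP-hard to approximate within any constant below $\rho(\Lambda)$. For large $\Lambda$ we also prove a lower bound for every amount of spare capacity (see Theorem 1).
2) We solve PRAC exactly for unlimited caches and arbitrary tabulated storage costs. For a common convex cost we give a formula computable in near-linear time (see Theorem 2).
3) For finite caches, we give a deterministic algorithm whose ratio is arbitrarily close to $\min\{\rho(\Lambda),H_N\}$ (see Theorem 3). Thus $\rho(\Lambda)$ is the exact threshold. For example, $\rho(1)\approx1.26$.
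4) With room for $k$ extra files per cache, we approach a ratio of at most $1+\frac{1+\ln(1+\Lambda)}{k+1}$, whatever the cache sizes. The precise bound (see Theorem 4) matches Theorem 1 as $\Lambda\to\infty$, uniformly in $k$.

## II. System model and preliminaries

This section fixes the model and the objective, and then states the lower bounds.

### A. System Model

A server holds $M$ files of unit size and serves $N$ nodes. Node $n$ can hold $B_n\in\mathbb Z_{\ge0}$ files. A frame has $T$ slots. We use the assumptions of [1], with a more general storage cost.

- *Content demands*: In each slot, node $n$ requests file $m$ independently with probability $p_{mn}$.
- *Proactive caching*: Files are loaded at the start of the frame. Node $n$ keeps file $m$ for the first $y_{mn}\in\{0,\dots,T\}$ slots.
- *Download cost*: If a file is requested in a slot by at least one node that lacks it, the server multicasts it at unit cost.
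- *Storage cost*: Retention $y_{mn}$ costs $g_{mn}(y_{mn})\ge0$, where $g_{mn}(0)=0$. We assume neither convexity nor monotonicity. The model of [1] is the case $g_{mn}=\alpha g$.

All data are rational. Storage costs are given as tables, so a polynomial running time may depend polynomially on $T$.

An instance has *load at most* $\Lambda\in(0,\infty]$ if
$$\sum_{n}-\ln(1-p_{mn})\le\Lambda\quad\text{for every file } m.$$
Under Poisson arrivals, this sum is the expected number of requests for file $m$ in one slot.

### B. PRAC formulation

For a retention vector $u\in\{0,\dots,T\}^N$, let $A_t(u)=\{n:u_n<t\}$ be the set of nodes that lack the file in slot $t$. Define
$$D_m(A)=1-\prod_{n\in A}(1-p_{mn}),\qquad C_m(u)=\sum_n g_{mn}(u_n)+\sum_{t=1}^T D_m(A_t(u)).$$
The function $D_m$ is monotone and submodular. Writing $y_m$ for row $m$ of $y$, the problem is
$$\textbf{PRAC}:\quad \min\ C(y)=\sum_m C_m(y_m)\quad\text{s.t.}\quad |\{m:y_{mn}>0\}|\le B_n\ \ \forall n.$$
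Here $C_m$ is $T$ times the per-file objective analyzed in [1]. We write OPT for the optimal value.

A matrix is *$k$-feasible* if every node $n$ stores at most $B_n+k$ files. Approximation ratios always refer to OPT with the original capacities.

Our bounds use the functions
$$\rho(\Lambda)=\frac1{1-e^{-\Lambda}}\int_0^\Lambda\frac{1-e^{-z}}z\,dz,\qquad \varphi(\lambda)=\frac{\lambda}{1-e^{-\lambda}},$$
with $\rho(\infty)=\infty$. We have $\varphi(\lambda)-\lambda/2=(\lambda/2)\coth(\lambda/2)$ and $\varphi(\lambda)-\lambda=\lambda/(e^\lambda-1)$. Hence $\varphi$ is increasing and 1-Lipschitz for $\lambda>0$, and
$$1+\lambda/2\le\varphi(\lambda)<1+\lambda. \tag{1}$$

### C. The hardness of PRAC

**Theorem 1.** *Assume* P $\ne$ NP. *Fix $T\ge1$ and a storage function $g$. Consider instances of load at most a fixed finite $\Lambda$, with $g_{mn}=\alpha g$ and with $\alpha>0$ part of the input.*

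*(a) For every $\Lambda>0$ and $\varepsilon>0$, no polynomial-time algorithm with feasible output has ratio $\rho(\Lambda)-\varepsilon$.*

*(b) There is an absolute constant $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$ and every integer $k\ge0$, no polynomial-time algorithm with $k$-feasible output has ratio*
$$\varphi\Big(\frac{\ln\Lambda-\ln\ln\Lambda}{k+1}\Big)-\frac1{k+1}.$$

The complete proof is in the Appendix. It reduces from label cover. A satisfying labeling lets the nodes concentrate their misses on a small common family of files. If no good labeling exists, the misses must be spread over many files, which wastes multicasts.

## III. Analytical results for arbitrary storage cost

We first solve the problem for one file. We then use that solution as a subroutine for finite caches. The symbols $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum.

### A. Optimal retentions for a large cache

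**Lemma 1.** *Let $U$ be a submodular function on subsets of $[N]$ that can be evaluated in polynomial time. Let $c_1,\dots,c_N$ be arbitrary tables, and put $K(u)=\sum_n c_n(u_n)+\sum_t U(A_t(u))$. Then*
$$K(u\wedge v)+K(u\vee v)\le K(u)+K(v).$$
*For any retention vector $\bar u$, one can minimize $K$ over integer vectors $0\le u\le\bar u$ in polynomial time.*

*Proof.* We have $A_t(u\wedge v)=A_t(u)\cup A_t(v)$ and $A_t(u\vee v)=A_t(u)\cap A_t(v)$. The terms $c_n$ contribute equally to both sides, so the inequality follows.

Encode $u$ by the set $\{(n,t):1\le t\le u_n\}$. The vectors $u\le\bar u$ form an explicit family of sets closed under union and intersection, on which $K$ is submodular. A submodular function on such a family can be minimized in polynomial time [15, Ch. 10]. ■

**Theorem 2.** *Without capacity constraints,* PRAC *can be solved exactly in polynomial time.*

*Suppose in addition that $g_{mn}=\alpha f$ with $f$ convex. Fix a file and order its request probabilities as $p_1\le\dots\le p_N$. Let $P_j=1-\prod_{n\le j}(1-p_n)$, and let $s_n$ be the slope on $[n-1,n]$ of the lower convex envelope of the points $(j,P_j)$, $0\le j\le N$. Then*
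$$y_n=\big|\{t\in[T]:\alpha(f(t)-f(t-1))<s_n\}\big| \tag{2}$$
*is optimal. It can be found with $O(N\log(2NT))$ arithmetic operations and evaluations of $f$.*

*Proof.* The files decouple, so Lemma 1 gives the first claim.

For the second, put $a_t=\alpha(f(t)-f(t-1))$, which is nondecreasing in $t$. Every $u$ satisfies
$$C_m(u)=\sum_t\big[a_t(N-|A_t(u)|)+D_m(A_t(u))\big]\ge\sum_t\min_{0\le j\le N}\big[a_t(N-j)+P_j\big].$$
The $t$-th minimum is attained at $j_t=|\{n:s_n\le a_t\}|$, because $j_t$ is a vertex of the envelope with a supporting line of slope $a_t$. For the vector (2), the conditions $y_n<t$, $s_n\le a_t$ and $n\le j_t$ are equivalent. This vector therefore attains all the minima at once. Sorting, one convex hull computation and $N$ binary searches give the running time. ■

Remark: Convex envelopes are the classical tool of isotonic regression. A slot-by-slot argument is also used in [3] for a different model.

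### B. Cache capacitated prefetching

We run a local search on a potential in place of the cost. Let $\Psi_m(A)$ be the expectation of $H_X$, where $X$ is the number of nodes in $A$ that request file $m$ in a slot and $H_0=0$. Since $H_j=\int_0^1(1-(1-z)^j)z^{-1}dz$,
$$\Psi_m(A)=\int_0^1\frac{1-\prod_{n\in A}(1-zp_{mn})}{z}\,dz.$$
The integrand is a polynomial, so $\Psi_m$ can be computed exactly. For $n\in A$, put $\pi_m(n,A)=\Psi_m(A)-\Psi_m(A\setminus\{n\})$.

**Lemma 2.** *The function $\Psi_m$ is monotone and submodular, and $\sum_{n\in A}\pi_m(n,A)=D_m(A)$. If the load is at most $\Lambda$, then*
$$D_m(A)\le\Psi_m(A)\le\min\{\rho(\Lambda),H_N\}\,D_m(A).$$

*Proof.* We have
$$\pi_m(n,A)=\int_0^1p_{mn}\prod_{i\in A\setminus\{n\}}(1-zp_{mi})\,dz.$$
This is nonnegative and does not increase as $A$ grows. The integrands sum to $-\frac{d}{dz}\prod_{n\in A}(1-zp_{mn})$, which gives the identity. The bounds $D_m\le\Psi_m\le H_ND_m$ follow from $1_{X\ge1}\le H_X\le H_N1_{X\ge1}$.

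Now let $\Lambda<\infty$ and $w=\sum_{n\in A}-\ln(1-p_{mn})\le\Lambda$. We may assume $w>0$. Since $1-zp\ge(1-p)^z$ for $z\in[0,1]$,
$$\frac{\Psi_m(A)}{D_m(A)}\le\int_0^1\frac{1-e^{-zw}}{z(1-e^{-w})}\,dz=\rho(w).$$
The logarithmic derivative of the integrand in $w$ is $z/(e^{zw}-1)-1/(e^w-1)$. It is nonnegative because $e^{zw}-1\le z(e^w-1)$. Hence $\rho(w)\le\rho(\Lambda)$. ■

For $R\subseteq A$, submodularity and $\Psi_m(\emptyset)=0$ give
$$\Psi_m(R)\ge\Psi_m(A)-\Psi_m(A\setminus R)\ge\sum_{n\in R}\pi_m(n,A). \tag{3}$$

Let $\Phi_m$ be $C_m$ with $D_m$ replaced by $\Psi_m$, and let $\Phi(y)=\sum_m\Phi_m(y_m)$. For a feasible $y$, define
$$b_{mn}=\max_{y_{mn}\le r\le T}\Big[g_{mn}(y_{mn})-g_{mn}(r)+\sum_{t=y_{mn}+1}^{r}\pi_m(n,A_t(y_m))\Big]\ge0. \tag{4}$$
To *raise* entry $(m,n)$ is to set it to a maximizer $r$. Let $\beta_n$ be the largest $b_{mn}$ among files with $y_{mn}=0$, or $0$ if there is no such file. We use two kinds of move.

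- *Extension.* Raise one entry $(m,n)$. This is allowed if $y_{mn}>0$ or node $n$ is not full. Its score is $b_{mn}$.
- *Exchange at file $m$.* Replace $y_m$ by some $u\le y_m$. Every node $n$ with $u_n=0<y_{mn}$ then raises an entry that defines $\beta_n$, if there is one. The score is
$$\Phi_m(y_m)-\Phi_m(u)+\sum_{n:\,u_n=0<y_{mn}}\beta_n.$$

Both moves preserve feasibility. The entries raised in an exchange lie outside row $m$. By (3), each move therefore lowers $\Phi$ by at least its score, even if several nodes raise the same file.

Lemma 1 finds a best exchange at each file, because $\beta_n$ can be included in the table $c_n$. The *candidates* are these $M$ exchanges and the allowed extensions. There are at most $M(N+1)$ of them.

**Algorithm 1** Exchange-Cache

1. Start with $y=0$.
2. While some candidate has score greater than $\varepsilon C(y)/(M(N+1))$, apply it.
3. Output $y$.

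**Theorem 3.** *Let $0<\varepsilon<1$. On any instance of load at most $\Lambda$, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. It returns a feasible $y$ with*
$$C(y)\le\frac{\min\{\rho(\Lambda),H_N\}}{1-\varepsilon}\,\mathrm{OPT}.$$

*Proof.* Let $y^*$ be optimal. We first show that, at any feasible $y$, the candidate scores sum to at least $C(y)-\Phi(y^*)$.

Put $I_n=\{m:y_{mn}=0<y^*_{mn}\}$ and $O_n=\{m:y^*_{mn}=0<y_{mn}\}$. Comparing the best exchange at each file $m$ with the choice $u=y_m\wedge y_m^*$ shows that the exchange scores sum to at least
$$\sum_m\big[\Phi_m(y_m)-\Phi_m(y_m\wedge y^*_m)\big]+\sum_n|O_n|\beta_n.$$
If node $n$ is full, then $|I_n|\le|O_n|$, so $|O_n|\beta_n\ge\sum_{m\in I_n}b_{mn}$. Every other entry with $y_{mn}<y^*_{mn}$ has an allowed extension. The sum of all candidate scores is thus at least
$$\sum_m\big[\Phi_m(y_m)-\Phi_m(y_m\wedge y^*_m)\big]+\sum_{(m,n):\,y_{mn}<y^*_{mn}}b_{mn}. \tag{5}$$

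Bound each $b_{mn}$ in (5) from below by taking $r=y^*_{mn}$ in (4). The storage terms then add up to $\sum_{m,n}[g_{mn}(y_{mn})-g_{mn}(y^*_{mn})]$. For file $m$ and slot $t$, write $A=A_t(y_m)$ and $A^*=A_t(y^*_m)$. The remaining terms for this pair are
$$\begin{aligned}
\Psi_m(A)-\Psi_m(A\cup A^*)+\sum_{n\in A\setminus A^*}\pi_m(n,A)
&\ge\Psi_m(A\cap A^*)-\Psi_m(A^*)+\sum_{n\in A\setminus A^*}\pi_m(n,A)\\
&\ge\sum_{n\in A}\pi_m(n,A)-\Psi_m(A^*)\\
&=D_m(A)-\Psi_m(A^*).
\end{aligned}$$
The three steps use submodularity, (3) and Lemma 2. Hence (5) is at least $C(y)-\Phi(y^*)$.

At termination the scores sum to at most $\varepsilon C(y)$. Therefore $(1-\varepsilon)C(y)\le\Phi(y^*)$, and Lemma 2 gives the ratio.

Since $\Phi\le H_NC$, each move multiplies $\Phi$ by at most $1-\varepsilon/(H_NM(N+1))$. Initially $\Phi\le MTH_N$. A positive value of $\Phi$ is at least the smallest positive input number, and no move has positive score when $\Phi=0$. The number of moves is therefore polynomial. ■

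## IV. Analytical results for caches with spare capacity

We now allow $k$ extra files at every node. Throughout, $\kappa=k+1$, and $\mathrm{Poi}(\mu)$ denotes a Poisson variable of mean $\mu$.

### A. A rounding algorithm

Let $G=1+\min\{\Lambda,N\}$. Then
$$\sum_{n\in A}p_{mn}\le G\,D_m(A).$$
Indeed, each $p_{mn}$ in the sum is at most $D_m(A)$, which gives the factor $N$. For finite $\Lambda$, with $w$ as in Lemma 2, the sum is at most $w\le(1+w)(1-e^{-w})$, which gives the factor $1+\Lambda$.

Let $F_m(S)=\min\{C_m(u):u_n=0\text{ for all }n\in S\}$. This is the best cost of file $m$ when the nodes of $S$ may not store it, and Lemma 1 computes it. It is submodular: if $u$ and $v$ are optimal for $S$ and $S'$, then $u\wedge v$ is admissible for $S\cup S'$ and $u\vee v$ is admissible for $S\cap S'$. Moreover,
$$F_m(S\cup\{n\})\le F_m(S)+Tp_{mn},\qquad T\sum_{n\in S}p_{mn}\le G\,F_m(S). \tag{6}$$
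The first inequality follows by setting $u_n=0$. The second follows from $F_m(S)\ge TD_m(S)$.

Let $\widehat F_m(x_m)=\int_0^1F_m(\{n:x_{mn}\ge\theta\})\,d\theta$ be the Lovász extension, and consider
$$Z=\min\Big\{\sum_m\widehat F_m(x_m):\ x\in[0,1]^{M\times N},\ \sum_m(1-x_{mn})\le B_n\ \ \forall n\Big\}. \tag{7}$$
The extension is convex and polyhedral, with a polynomial-time separation routine, so (7) can be solved exactly in polynomial time [15]. The indicator of the zero entries of an optimal matrix shows that $Z\le\mathrm{OPT}$.

**Algorithm 2** Round-and-Trim

1. Solve (7). Put $\lambda=(\ln G)/\kappa$ and choose a rational $a\in[\varphi(\lambda),\varphi(\lambda)+\varepsilon]$.
2. For each file independently, draw $\theta_m$ uniformly from $(0,1]$ and set $S_m=\{n:ax_{mn}\ge\theta_m\}$.
3. For each node $n$, while more than $B_n+k$ files have $n\notin S_m$, add $n$ to $S_m$ for the one with the smallest $p_{mn}$.
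4. For each file, output a vector that attains $F_m(S_m)$.

The output is always $k$-feasible.

### B. Bounding the performance of the rounding algorithm

The scale $\varphi(\lambda)$ is chosen for the following identity. Write $\varphi=\varphi(\lambda)$ and $\sigma=\varphi e^{-\lambda}=\varphi-\lambda$. For a positive integer $d$, let $W=d-\mathrm{Poi}(\varphi d)$ and $W'=d-\mathrm{Poi}(\sigma d)$. Dividing the two probability mass functions gives
$$\Pr(W=j)=e^{-\lambda j}\Pr(W'=j). \tag{8}$$

**Lemma 3.** *For every $\lambda>0$ and all integers $d>k\ge0$, we have $\mathbb E(W-k)^+\le d\,e^{-\lambda\kappa}/\kappa$.*

*Proof.* By (8), it suffices to show that
$$\mathbb E\big[(W'-k)^+e^{-\lambda(W'-\kappa)}\big]\le d/\kappa.$$
For an integer $i\ge1$ we have $e^{\lambda(i-1)}\ge1+\lambda(i-1)\ge i\min\{1,\lambda\}$. The variable in brackets is therefore at most $\max\{1,1/\lambda\}$. Since $d\ge\kappa$, this settles the case $d\ge\kappa/\lambda$.

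Suppose $d<\kappa/\lambda$. We show that even $\mathbb E(W'-k)^+\le d/\kappa$. By (1), $W'$ has mean $\mu=(1-\sigma)d\le\lambda d/2<\kappa/2$ and variance $\sigma d\le d$.

- If $\kappa=1$, use $W'\le d$.
- If $2\le\kappa\le4$, then $\mu<k$. Hence $\mathbb E(W'-k)^+\le\mathbb E(W'-\mu)^+\le\sqrt d/2\le d/\kappa$.
- If $\kappa>4$, use $(W'-k)^+\le(W'-\mu)^2/(4(k-\mu))$ and $4(k-\mu)\ge2\kappa-4\ge\kappa$. ■

**Theorem 4.** *For every integer $k\ge0$ and every $\varepsilon>0$, a deterministic polynomial-time algorithm returns, on any instance of load at most $\Lambda$, a $k$-feasible $y$ with*
$$C(y)\le\Big[\varphi\Big(\frac{\ln G}{k+1}\Big)+\frac1{k+1}+\varepsilon\Big]\mathrm{OPT},\qquad G=1+\min\{\Lambda,N\}.$$

*Proof.* Let $S_m$ denote the sets after Step 2. For $\tau\in[0,1]$, the number of files with $p_{mn}>\tau$ that Step 3 removes at node $n$ is
$$N_n(\tau)=\big(|\{m:p_{mn}>\tau,\ n\notin S_m\}|-B_n-k\big)^+.$$
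By the first inequality of (6), the output costs at most
$$\sum_mF_m(S_m)+T\sum_n\int_0^1N_n(\tau)\,d\tau. \tag{9}$$
A change of variable gives $\mathbb EF_m(S_m)\le a\widehat F_m(x_m)$, because $a\ge1$ and $F_m\ge0$. The first sum in (9) thus has expectation at most $aZ$.

Fix $n$ and $\tau$. Let $J=\{m:p_{mn}>\tau,\ ax_{mn}<1\}$ and $d=|J|-B_n$. The constraint in (7) gives $d\le\sum_{m\in J}x_{mn}$. Files with $ax_{mn}\ge1$ always have $n\in S_m$. Hence $N_n(\tau)=(d-k-Y)^+$, where $Y=|\{m\in J:n\in S_m\}|$. This vanishes if $d\le k$.

Suppose $d>k$. The variable $Y$ is a sum of independent Bernoulli variables, with mean at least $\varphi d$. The expectation of a convex function of such a sum is at most its expectation under the Poisson law of the same mean [12, Lemma 2.2]. Our function is also nonincreasing, so Lemma 3 gives
$$\mathbb EN_n(\tau)\le\mathbb E(W-k)^+\le\frac{d}{G\kappa}\le\frac1{G\kappa}\sum_{m:\,p_{mn}>\tau}x_{mn}.$$
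After integration, the second term of (9) has expectation at most $\frac{T}{G\kappa}\sum_{m,n}p_{mn}x_{mn}$. The second inequality of (6), applied to the level sets of each $x_m$, bounds this by $Z/\kappa$. So (9) has expectation at most $(a+1/\kappa)Z$.

It remains to remove the randomness. Each $S_m$ has at most $N+1$ outcomes, and each integral has at most $M+1$ constant pieces. With some of the sets fixed, the law of each $N_n(\tau)$ can be computed by convolution. We can therefore fix the sets one at a time without increasing the conditional expectation of (9). ■

### C. Tightness of the bound

For $\Lambda\ge\Lambda_0$, the bound of Theorem 4 exceeds that of Theorem 1(b) by at most $(\ln\ln\Lambda+3)/\kappa+\varepsilon$, because $\varphi$ is 1-Lipschitz. By (1), $\varphi((\ln\Lambda)/\kappa)-1\ge(\ln\Lambda)/(2\kappa)$. Unless P $=$ NP, the infimum of the ratios achievable in polynomial time is therefore
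$$1+\Big(1\pm O\Big(\frac{\ln\ln\Lambda}{\ln\Lambda}\Big)\Big)\Big[\varphi\Big(\frac{\ln\Lambda}{k+1}\Big)-1\Big],$$
with an implied constant independent of $k$. In particular, a fixed ratio $c>1$ requires, and is achieved with, spare capacity $(1+o(1))\ln\Lambda/\varphi^{-1}(c)$ as $\Lambda\to\infty$.

## V. Numerical values of the bounds

Table I evaluates the threshold. It is $1+\Lambda/4+O(\Lambda^2)$ for small loads and $\ln\Lambda+O(1)$ for large loads.

TABLE I: The approximation threshold without spare capacity.

| $\Lambda$ | 0.1 | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\rho(\Lambda)$ | 1.025 | 1.128 | 1.260 | 1.526 | 2.880 | 5.182 |

At $\Lambda=100$, Theorem 4 lowers the guarantee from 5.18 to about 3.06, 1.73 and 1.17 for $k=1$, $4$ and $19$, respectively.

The experiments of [1] normalize $\sum_np_{mn}=1$. In that case $D_m(A)\ge(1-1/e)\sum_{n\in A}p_{mn}$. Since $H_j\le(1+j)/2$ for $j\ge1$, we get $\Psi_m\le\frac12\big(1+\frac e{e-1}\big)D_m$. For small $\varepsilon$, Algorithm 1 then has ratio below 1.3 for all capacities and storage costs.

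## VI. Conclusion

We solved PRAC exactly for unlimited caches and showed that its approximation threshold with finite caches is $\rho(\Lambda)$ at every finite load, unless P $=$ NP. We also determined the value of spare capacity as the load grows. That last result is asymptotic, and the constant $\Lambda_0$ given by our proof is very large. The exact threshold for a fixed load and a fixed $k\ge1$ remains open. Lemma 4 below gives an explicit lower bound for it.

## Appendix: Proof of Theorem 1

### A. The reduction

An instance of $h$-ary label cover consists of a regular $h$-uniform hypergraph $(V,E)$, alphabets $\Sigma$ and $\Gamma$, and maps $\mathrm{pr}_{e,i}:\Sigma\to\Gamma$ for each edge $e=(v_1,\dots,v_h)$ and each $i\in[h]$. A labeling $\ell:V\to\Sigma$ *strongly satisfies* $e$ if all the values $\mathrm{pr}_{e,i}(\ell(v_i))$ agree. It *weakly satisfies* $e$ if the values at two distinct positions agree.

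We use the following result [12, Proposition 3.2], which goes back to [13]. For every fixed $h\ge2$ and $\delta>0$, there is a constant size of $\Gamma$ for which it is NP-hard to distinguish these cases:

- YES: some labeling strongly satisfies every edge.
- NO: no labeling weakly satisfies more than a $\delta$ fraction of the edges.

Fix $\Lambda>0$ and integers $d>k\ge0$. Put $r=d-k$ and
$$\chi(z)=1-e^{-\Lambda z},\qquad q(s)=\Pr(\mathrm{Poi}(ds)<r),\qquad R_{d,k}(\Lambda)=\frac1{\chi(1)}\int_0^\infty\chi(q(s))\,ds.$$
Differentiation in $s$ shows that
$$Q(s):=\int_0^sq(s')\,ds'=\frac1d\,\mathbb E\min\{r,\mathrm{Poi}(ds)\},\qquad Q(\infty)=r/d. \tag{10}$$

**Lemma 4.** *In the setting of Theorem 1, for every $\varepsilon>0$, no polynomial-time algorithm with $k$-feasible output has ratio $R_{d,k}(\Lambda)-\varepsilon$.*

*Proof.* Let $\eta\in(0,1)$ be a small constant. Take $h=\lceil d^2/\eta^2\rceil$ and $\delta=\eta^3/h^2$.

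*Construction.* Let $\Omega$ be the set of all maps from $\Gamma$ to the $d$-element subsets of $[h]$. Its size is constant. The files are the pairs $(v,a)\in V\times\Sigma$, and the nodes are the pairs $(e,\omega)\in E\times\Omega$. For $e=(v_1,\dots,v_h)$, node $(e,\omega)$ *wants* exactly those files $(v_i,a)$ with $i\in\omega(\mathrm{pr}_{e,i}(a))$. By regularity, each file is wanted by exactly $\Delta=d|E||\Omega|/|V|$ nodes.

A node requests each file it wants with probability $p$, and it requests no other file. We choose a rational $p$ with $-\Delta\ln(1-p)\in[(1-\eta)\Lambda,\Lambda]$. We choose $\alpha>0$ so that the storage cost of every matrix is at most $\eta T|V|$. Both numbers need only polynomially many bits.

The capacity of a node is the number of files it wants, minus $d$. The next paragraph shows that this is nonnegative in a YES instance, so we answer NO if any capacity is negative.

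*YES instances.* Let $\ell$ strongly satisfy every edge. Each node wants exactly $d$ of the files $(v,\ell(v))$. Let it keep all the other files it wants for $T$ slots. Only $|V|$ files are ever multicast, so
$$\mathrm{OPT}\le T|V|(\chi(1)+\eta). \tag{11}$$

*NO instances.* Let $y$ be $k$-feasible. Each node gives retention zero to at least $r$ files that it wants. Let it mark exactly $r$ of them. Let $z_m\in[0,1]$ be the number of marks on file $m$, divided by $\Delta$. Concavity gives $\chi((1-\eta)z)\ge(1-\eta)\chi(z)$, so
$$\sum_mz_m=|V|\,r/d,\qquad C(y)\ge(1-\eta)T\sum_m\chi(z_m). \tag{12}$$

Let $J(\tau)=\int_0^\infty(q(s)-\tau)^+ds$. We claim that
$$\sum_m(z_m-\tau)^+\le|V|\,(J(\tau)+2\eta)\qquad\text{for }\eta\le\tau\le1. \tag{13}$$
Let $S=\{m:z_m>\tau\}$. Let $hs_e$ be the number of files $(v,a)\in S$ with $v\in e$. By regularity, the average of $s_e$ over the edges is $|S|/|V|$.

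Let $X_{e,\omega}$ be the number of files in $S$ wanted by node $(e,\omega)$. This node places at most $\min\{r,X_{e,\omega}\}$ marks in $S$. The left side of (13) is therefore at most $|V|$ times the average over $e$ of
$$\xi_e=\frac1d\,\mathbb E_\omega\min\{r,X_{e,\omega}\}-\tau s_e\le1,$$
where $\omega$ is uniform in $\Omega$. There are three kinds of edge.

1. *Edges with $s_e>1/\eta$.* Here $\xi_e\le0\le J(\tau)$.

2. *Edges with $s_e\le1/\eta$ on which two files of $S$ at distinct positions have the same projection.* Label each vertex $v$ independently and uniformly from $\{a:(v,a)\in S\}$, and arbitrarily if this set is empty. Each such edge is weakly satisfied with probability at least $(\eta/h)^2$. These edges therefore form a fraction at most $\delta h^2/\eta^2=\eta$.

3. *All other edges.* For each $j\in\Gamma$, the files of $S$ on $e$ with projection $j$ lie at a single position. Let $a_j$ be their number. Then $X_{e,\omega}=\sum_ja_jZ_j$, where the $Z_j$ are independent Bernoulli variables of mean $d/h$, and $\sum_ja_j=hs_e$.

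   Replace each $a_jZ_j$ by a sum of $a_j$ independent copies of $Z_j$. By Jensen's inequality, this does not decrease the expectation of the concave function $\min\{r,\cdot\}$. The resulting variable is binomial with parameters $hs_e$ and $d/h$. By Le Cam's inequality [16], its total variation distance from $\mathrm{Poi}(ds_e)$ is at most $hs_e(d/h)^2\le\eta$. Since $r\le d$, equation (10) gives $\xi_e\le Q(s_e)-\tau s_e+\eta\le J(\tau)+\eta$.

Averaging over the edges proves (13). For $0\le\tau<\eta$, the left side of (13) is at most $|V|$ by (12).

For $z\in[0,1]$, Taylor's formula reads
$$\chi(z)=\Lambda z-\int_0^1\Lambda^2e^{-\Lambda\tau}(z-\tau)^+d\tau.$$
Sum it over the values $z_m$, and integrate it over the values $q(s)$. By (10), (12) and (13),
$$\sum_m\chi(z_m)\ge|V|\Big(\int_0^\infty\chi(q(s))\,ds-3\eta\Lambda^2\Big).$$
Every $k$-feasible matrix thus costs at least $(1-\eta)T|V|\big(\chi(1)R_{d,k}(\Lambda)-3\eta\Lambda^2\big)$. For small $\eta$, this exceeds $R_{d,k}(\Lambda)-\varepsilon$ times the right side of (11). An algorithm with that ratio would distinguish YES from NO. ■

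For $d=1$ and $k=0$ we have $q(s)=e^{-s}$. The substitution $z=\Lambda e^{-s}$ gives $R_{1,0}(\Lambda)=\rho(\Lambda)$. This proves Theorem 1(a).

### B. The bound for spare capacity

Let $L=\ln\Lambda-\ln\ln\Lambda$, where $\Lambda$ is large enough that $1\le L\le\ln\Lambda$. Put $\lambda=L/\kappa$, $\varphi=\varphi(\lambda)$ and $\sigma=\lambda/(e^\lambda-1)$. Choose
$$d=\lfloor\kappa/(1-\sigma)\rfloor\ge\kappa,\qquad\nu=\sigma d.$$
Then $\kappa-1<d-\nu\le\kappa$. Hence $\lfloor\nu\rfloor=d-\kappa$ and $\nu<r$. Also,
$$\lambda^2\nu\le\frac{\lambda^2\sigma\kappa}{1-\sigma}=\frac{L\lambda^2}{e^\lambda-1-\lambda}\le2L. \tag{14}$$

We first bound $q(\varphi)$ from below. Let $\mu_i=\Pr(\mathrm{Poi}(\nu)=\lfloor\nu\rfloor-i)$ for $i\ge0$. By (8),
$$q(\varphi)=\Pr(W\ge\kappa)=e^{-L}\sum_{i\ge0}e^{-\lambda i}\mu_i.$$
The $\mu_i$ are nonincreasing, and $\sum_ii\mu_i\le\mathbb E(\nu-\mathrm{Poi}(\nu))^+\le\sqrt\nu/2$. Teicher's inequality [17] states that $\Pr(\mathrm{Poi}(\nu)\le\nu)\ge1/e$, so $\sum_i\mu_i\ge1/e$.

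Put $I=\lfloor1/\lambda\rfloor+1$ and $j=\lceil4\sqrt L\rceil\le5\sqrt L$. By (14),
$$\sum_{i\ge jI}\mu_i\le\frac{\sqrt\nu}{2jI}\le\frac{\sqrt2}8<\frac1{2e}.$$
The first $jI$ terms therefore sum to at least $1/(2e)$. By monotonicity, the first $I$ terms sum to at least $1/(2ej)$. Each of them has $e^{-\lambda i}\ge1/e$, so
$$q(\varphi)\ge q_0:=\frac{e^{-L}}{74\sqrt L}.$$

The function $1-\chi(z)/\chi(1)$ is convex, vanishes at $1$, and is at most $e^{-\Lambda z}$. Since $q_0\le1/2$, it is at most $2e^{-\Lambda q_0}(1-z)$ on $[q_0,1]$. We have $q(s)\ge q_0$ for $s\le\varphi$, and so
$$R_{d,k}(\Lambda)\ge\int_0^\varphi\frac{\chi(q(s))}{\chi(1)}\,ds\ge\varphi-2e^{-\Lambda q_0}\big(\varphi-Q(\varphi)\big).$$
By (10) and Lemma 3, $Q(\varphi)=\big(r-\mathbb E(W-k)^+\big)/d\ge\sigma-1/\kappa$. Hence $\varphi-Q(\varphi)\le(L+1)/\kappa$. Finally, $\Lambda q_0=\ln\Lambda/(74\sqrt L)\ge\sqrt L/74$. Therefore
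$$R_{d,k}(\Lambda)\ge\varphi(L/\kappa)-\frac{2(L+1)e^{-\sqrt L/74}}{\kappa}\ge\varphi(L/\kappa)-\frac1{2\kappa}$$
once $\Lambda$ exceeds an absolute constant $\Lambda_0$. Lemma 4 with $\varepsilon=1/(2\kappa)$ proves Theorem 1(b). ■
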